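\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\Cont}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Stab}{\mathcal{S}_d}
\newcommand{\Nonr}{\mathcal{N}_d}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Xf}{\mathfrak{X}_{\textnormal{fix}}^\infty}
\newcommand{\Xp}{\mathfrak{X}_{\textnormal{per}}^\infty}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Generic Nonresonance for Hyperbolic Stable Fixed
Points and Periodic Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kvalheim, Hong, and Revzen showed that a typical $\Cont^\infty$ vector field
with a globally attracting hyperbolic fixed point or periodic orbit has
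distinct, nonresonant multipliers, so that its $\Cont^\infty$ Koopman
eigenfunctions can be classified. We give an elementary proof, for both kinds
of attractor at once, by rescaling a matrix and applying the contraction
principle to a return map. Openness is proved among all vector fields with a
globally asymptotically stable fixed point or periodic orbit, and density among
those for which this attractor is hyperbolic.

The original theorem, as printed, asserts density without hyperbolicity. We do
not prove that assertion. We show that the original argument does not prove it
either, and that it is false for fixed points in $\R^5$ unless the smooth
four-dimensional Poincar\'e conjecture is true.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A Koopman eigenfunction of a flow is a function of the state which evolves by a
scalar linear differential equation. Sufficiently many of them linearize the
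flow on an entire basin of attraction, so it is useful to know when they exist
and how many there are. For an attracting hyperbolic fixed point or periodic
orbit, \citet{KR} classified all $\Cont^\infty$ eigenfunctions under
diagonalizability and a nonresonance condition of the kind used by
\citet{Sternberg}.

\citet[Thm~5]{KHR} then addressed how often these hypotheses hold: the vector
fields with distinct, nonresonant, contracting multipliers form an open and
dense set. Their proof shows that resonant matrices have measure zero, using
symmetric polynomials and zero sets of real analytic functions. It identifies
the basin with $\R^n$ by a theorem of \citet{Wilson}, preserves global
stability by a theorem of \citet{SW}, and obtains openness from the implicit
function theorem in Banach spaces. The periodic case is not written out. We
know of no later proof.

The proof given here needs none of those tools and includes the periodic case.
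It rests on two observations. First, the two sides of a resonance relation have
different degrees, so multiplying a matrix by a scalar destroys its resonances.
Second, a single ball is contracted by the return maps of all nearby vector
fields, which yields both openness and global stability. The ingredients are
classical. Contraction combined with compactness is the idea behind the theorem
of \citet{SW}, and flow box perturbations are familiar from the Kupka--Smale
theorem \citep[Ch.~3]{PdM}.

One restriction must be stated at the outset. The abstract of \citet{KHR}
concerns \emph{hyperbolic} attractors, and we prove that version in full. Their
Theorem~5 is printed for all asymptotically stable fixed points and periodic
orbits. We prove its openness statement in that generality, but not its density
statement. The original density argument also needs hyperbolicity, and without
it the statement would imply that every smooth homotopy $4$-sphere is
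diffeomorphic to $S^4$ (Prop.~\ref{prop:spc}).

The proof occupies \S\ref{sec:main}. In \S\ref{sec:implications}, on which the
proof does not depend, we record the consequence for eigenfunctions and examine
the nonhyperbolic case. Appendix~\ref{app:return} states the textbook facts
about return maps that we use.

\section{Main results}\label{sec:main}

We begin with matrices, then turn to return maps, and finally prove
Theorem~\ref{th:main}.

\begin{defn}
Let $M\in\R^{d\times d}$ have complex eigenvalues $\mu_1,\dots,\mu_d$, listed
with multiplicity. A \emph{resonance} of $M$ is a relation
\[
 \mu_i=\mu^m\coloneqq\mu_1^{m_1}\cdots\mu_d^{m_d}
\]
with $m\in\N_{\geq0}^d$ and $|m|\coloneqq m_1+\dots+m_d\geq2$. We write
$M\in\Nonr$ if the $\mu_i$ are distinct and there is no resonance, and
$M\in\Stab$ if $|\mu_i|<1$ for all $i$.
\end{defn}

\begin{lem}\label{lem:matrix}
(a) The set $\Stab\cap\Nonr$ is open in $\R^{d\times d}$.

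(b) If $M$ is invertible and has distinct eigenvalues, then $e^tM\in\Nonr$ for
all but countably many $t\in\R$.
\end{lem}

\begin{pf}
(a) Let $M\in\Stab\cap\Nonr$. No eigenvalue is zero, as $0=0^2$ would be a
resonance. Choose $0<a<b<1$ with $a<|\mu_i|<b$ for all $i$, and $k$ with
$b^k<a$. By continuity of eigenvalues these bounds hold near $M$, where they
exclude all resonances with $|m|\geq k$. Only finitely many conditions
$\mu_i\neq\mu^m$ and $\mu_i\neq\mu_j$ remain, and each persists near $M$.

(b) A resonance of $e^tM$ reads $\mu_i=e^{(|m|-1)t}\mu^m$. For each of the
countably many pairs $(i,m)$, at most one real $t$ satisfies this equation.
$\square$
\end{pf}

Let $Q$ be a smooth manifold of dimension $n\geq1$. Let $\Xf(Q)$ (resp.\
$\Xp(Q)$, for $n\geq2$) consist of the $\Cont^\infty$ vector fields $f$ whose
flow $\Phi_f$ has an asymptotically stable fixed point (resp.\ nonstationary
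periodic orbit) with basin $Q$. We write $\X$ for either space, $\Gamma_f$ for
the attractor, and $x_f$ for a point of $\Gamma_f$.

In the fixed point case put $d=n$ and $M_f=\D_{x_f}\Phi_f^1$. In the periodic
case put $d=n-1$, let $\tau_f$ be the minimal period, and let $M_f$ be the map
induced by $\D_{x_f}\Phi_f^{\tau_f}$ on $\T_{x_f}Q/\R f(x_f)$. The eigenvalues
of the invertible map $M_f$ are the \emph{multipliers}. Define
\begin{align*}
 \Hyp&\coloneqq\{f\in\X: M_f\in\Stab\},\\
 \Good&\coloneqq\{f\in\X: M_f\in\Stab\cap\Nonr\}.
\end{align*}
Thus $\Hyp$ consists of the fields whose attractor is hyperbolic. For a
hyperbolic periodic orbit, $M_f$ is conjugate to the restriction of
$\D_{x_f}\Phi_f^{\tau_f}$ to the invariant complement of $\R f(x_f)$. Hence
$\Good$ is the set $\Good_{\textnormal{fix}}$ or $\Good_{\textnormal{per}}$ of
\citet{KHR}.

Fix $f\in\Hyp$. The phrase ``$g$ near $f$'' refers to $\Cont^\infty$ vector
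fields with the $\Cont^1$ compact-open topology. We define a set $S\ni x_f$ and
a \emph{return map} $P_g$ as follows.
\begin{itemize}
\item For a fixed point, $S$ is a coordinate neighborhood of $x_f$ and
$P_g\coloneqq\Phi_g^1$.
\item For a periodic orbit, $S$ is the interior of a compact $d$-disk which is
transverse to $f$ and meets $\Gamma_f$ only at $x_f$, and $P_g$ is the first
return map of $g$ to $S$.
\end{itemize}
Use coordinates $y\in\R^d$ on $S$ centered at $x_f$. In both cases $P_f(0)=0$
and $\D_0P_f$ is conjugate to $M_f$. For $g$ near $f$, the map $P_g$ is defined
on a fixed neighborhood of $0$ and depends $\Cont^1$-continuously on $g$
(Appendix~\ref{app:return}).

\begin{lem}\label{lem:return}
Let $f\in\Hyp$.

(a) There is a closed ball $\Delta\subset S$ about $0$ such that, for $g$ near
$f$, $P_g$ is a contraction of $\Delta$ into itself. Its fixed point $y_g$
tends to $0$ as $g\to f$.

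(b) Let $K\subset Q$ be compact. If $g$ is sufficiently near $f$ and equals $f$
on $\Gamma_f$ and outside $K$, then $g\in\Hyp$ and $\Gamma_g=\Gamma_f$.
\end{lem}

\begin{pf}
(a) Since $M_f\in\Stab$, some norm on $\R^d$ gives $\|\D_0P_f\|<1$. Choose
$\kappa<1$ and $\Delta=\{|y|\leq r\}$ with $\|\D P_f\|<\kappa$ on $\Delta$. For
$g$ near $f$ we have $\|\D P_g\|<\kappa$ on $\Delta$ and
$|P_g(0)|<(1-\kappa)r$. So $P_g$ contracts $\Delta$ into itself, and
$|y_g|\leq|P_g(0)|/(1-\kappa)\to0$.

(b) Here $\Gamma_f$ is an orbit of $g$, so $y_g=0$. By (a), this orbit is
hyperbolic and asymptotically stable for $g$, and its basin contains $\Delta$.
We must show that every forward $g$-trajectory meets $\Delta$.

Consider the condition that the $g$-trajectory of $x$ meets the interior of
$\Delta$ in $S$ at a positive time, transversely in the periodic case. This
condition is open in $(x,g)$. For $g=f$ it holds on $\Gamma_f$, hence near
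$\Gamma_f$, hence on the whole basin $Q$. By compactness it holds for all
$x\in K$ once $g$ is near $f$. So a forward $g$-trajectory which meets $K$ also
meets $\Delta$. One which avoids $K$ is an $f$-trajectory, and meets $\Delta$
as well.

Finally, $g$ is complete if $f$ is, because a trajectory escaping in finite
time eventually stays outside $K$. $\square$
\end{pf}

\begin{thm}\label{th:main}
Let $\X$ be $\Xf(Q)$ or $\Xp(Q)$. Then $\Good$ is open in $\X$ for the
$\Cont^1$ compact-open topology, and dense in the set $\Hyp$ of fields with
hyperbolic attractor for the $\Cont^\infty$ Whitney topology.
\end{thm}

\begin{rem}
Since $\Good\subset\Hyp$, the two sets have the same Whitney closure in $\X$.
The additional content of the printed Theorem~5 of \citet{KHR} is therefore
exactly the assertion that $\Hyp$ is dense in $\X$; see \S\ref{sec:nonhyp}.
\end{rem}

\begin{pf}
\emph{Density} --- Let $f\in\Hyp$, and let $\varphi$ be a $\Cont^\infty$
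function on $S$ which equals $1$ near $0$ and is supported in the interior of
$\Delta$. For $B\in\R^{d\times d}$ we define a perturbation $g_B$ of $f$ and
compute $M(B)\coloneqq\D_0P_{g_B}$.

For a fixed point, put $g_B\coloneqq f+\varphi(y)By$. With $A\coloneqq\D_0f$,
\begin{equation}\label{eq:fix}
 M(B)=e^{A+B}.
\end{equation}

For a periodic orbit, take $\sigma>0$ so small that $(s,y)\mapsto\Phi_f^s(y)$
embeds the box $[0,\sigma]\times\Delta$ in $Q$. In this box $f=\partial_s$, and
$\Gamma_f$ is the segment $y=0$. Choose a $\Cont^\infty$ function $\beta$ with
support in $(0,\sigma)$ and integral $1$. Let $g_B$ equal $f$ outside the box
and be given inside by
\[
 \dot s=1,\qquad \dot y=\beta(s)\varphi(y)By.
\]
For small $y$, the trajectory from $(0,y)$ leaves the box at $(\sigma,e^By)$
and then follows $f$ back to $S$. Thus $P_{g_B}(y)=P_f(e^By)$ near $0$, and
\begin{equation}\label{eq:per}
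 M(B)=M(0)e^B.
\end{equation}

In both cases $g_B-f$ is linear in $B$, vanishes on $\Gamma_f$, and is
supported in a compact set independent of $B$. Hence $g_B\to f$ in the
$\Cont^\infty$ Whitney topology as $B\to0$, and $g_B\in\Hyp$ for small $B$ by
Lem.~\ref{lem:return}(b). It suffices to find arbitrarily small $B$ with
$M(B)\in\Nonr$.

First we make the eigenvalues of $M(B)$ distinct. Real matrices with distinct
eigenvalues are dense, as one sees by shifting the diagonal blocks of a real
Jordan form. This is enough in case \eqref{eq:per}, where $B\mapsto M(B)$ is a
local diffeomorphism at $0$. In case \eqref{eq:fix}, choose $A'$ near $A$ with
distinct eigenvalues $\lambda_j$, choose $c$ near $1$ with
$c(\lambda_j-\lambda_k)\notin2\pi\sqrt{-1}\,\Z$ for all $j\neq k$, and set
$B=cA'-A$.

Both \eqref{eq:fix} and \eqref{eq:per} give $M(B+tI)=e^tM(B)$. By
Lem.~\ref{lem:matrix}(b), this matrix lies in $\Nonr$ for some arbitrarily
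small $t$.

\emph{Openness} --- Let $f\in\Good$, and let $g\in\X$ be near $f$. The
$g$-trajectory of the point $y_g$ from Lem.~\ref{lem:return}(a) returns to
$y_g$ periodically and converges to $\Gamma_g$, so $y_g\in\Gamma_g$. Hence
$M_g$ is conjugate to $\D_{y_g}P_g$, which tends to
$\D_0P_f\in\Stab\cap\Nonr$ as $g\to f$. By Lem.~\ref{lem:matrix}(a), every
$g\in\X$ sufficiently near $f$ belongs to $\Good$. $\square$
\end{pf}

\section{Implications for Koopman Eigenfunctions and the Role of Hyperbolicity}
\label{sec:implications}

\subsection{Koopman eigenfunctions}

A \emph{Koopman eigenfunction} of $f$ is a nonzero function
$\psi\colon Q\to\mathbb{C}$ such that $\psi\circ\Phi_f^t=e^{\lambda t}\psi$ for
some $\lambda\in\mathbb{C}$ and all $t$. Every $f\in\Good$ satisfies the
hypotheses of the classification of \citet{KR}, as restated in
\citet[Thm~16, Thm~18]{KHR}. It provides $d$ eigenfunctions of class
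$\Cont^\infty$ such that every $\Cont^\infty$ eigenfunction is a polynomial in
these, their conjugates and, in the periodic case, the asymptotic phase
eigenfunction and its reciprocal. By Theorem~\ref{th:main}, this description
holds on an open and dense subset of $\Hyp$. That is the conclusion announced
in the abstract of \citet{KHR}.

\subsection{Nonhyperbolic attractors}\label{sec:nonhyp}

The original density argument takes any $f\in\Xf(\R^n)$ with $x_f=0$, a cutoff
$\varphi$ equal to $1$ near $0$, and matrices $A_j\to\D_0f$ with
$e^{A_j}\in\mathcal S_n\cap\mathcal N_n$. It cites \citet[Thm~2.2]{SW} to
conclude that $f+\varphi(x)(A_j-\D_0f)x$ is globally asymptotically stable for
large $j$. That theorem assumes an exponentially stable linearization, and the
conclusion can fail without one.

For example, let $f\in\Xf(\R^2)$ be $(-x_1^3,-x_2^3)$, multiplied outside the
unit disk by a positive function to make it complete. The matrix
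\[
 A=\begin{pmatrix}5&-2\\28&-10\end{pmatrix}
\]
has eigenvalues $-2$ and $-3$. Since $2m_1+3m_2\geq4$ when $|m|\geq2$, we have
$e^{\varepsilon^2A}\in\mathcal S_2\cap\mathcal N_2$ for every $\varepsilon>0$.
Also $\varepsilon^2A\to0=\D_0f$ as $\varepsilon\to0$. But $A$ sends $(1,2)$ to
$(1,8)$, so $f+\varepsilon^2\varphi(x)Ax$ has a second equilibrium at
$(\varepsilon,2\varepsilon)$ for all small $\varepsilon>0$.

The next result limits every possible choice of perturbation. It uses a theorem
of \citet[Thm~2]{Hirsch}: \emph{every smooth homotopy $4$-sphere is
diffeomorphic to a regular level set of a $\Cont^\infty$ function on $S^5$
having exactly two critical points.} We take the idea of applying this theorem
to stable equilibria from \citet[Prop.~1]{KS} and \citet[\S5]{Kvalheim}.
Closely related arguments appear in \citet[Prop.~2.1, Thm~3.1]{Jongeneel} and
\citet[Lem.~3.1]{Gasanov}. We add only that the obstruction survives
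perturbation.

\begin{prop}\label{prop:spc}
If $\Hyp$ is dense in $\Xf(\R^5)$, even just for the $\Cont^0$ compact-open
topology, then every smooth homotopy $4$-sphere is diffeomorphic to $S^4$.
\end{prop}

\begin{pf}
Realize a given homotopy $4$-sphere as a regular level set $\Sigma$ of a
function $V\colon S^5\to\R$ whose only critical points are its minimum $p$ and
its maximum $q$. On $S^5\setminus\{q\}\cong\R^5$, the field $f=-\nabla V$ is
complete and $p$ is globally asymptotically stable. Since $dV(f)<0$ on the
compact set $\Sigma$, the hypothesis provides $g\in\Hyp$ with $dV(g)<0$ on
$\Sigma$. Then $x_g\notin\Sigma$, and each $g$-trajectory meets $\Sigma$ at
most once.

A quadratic Lyapunov function for $\D_{x_g}g$ gives a small solid ellipsoid
about $x_g$, disjoint from $\Sigma$, on whose boundary $E\cong S^4$ the field
$g$ points strictly inward. Each $g$-trajectory starting on $\Sigma$ converges
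to $x_g$, so it crosses $E$ exactly once. The resulting map $\Sigma\to E$ is
injective, and it is a local diffeomorphism because $g$ is transverse to both
hypersurfaces. Its image is open and compact, hence is all of $E$. So $\Sigma$
is diffeomorphic to $S^4$. $\square$
\end{pf}

Thus a proof of the printed density statement would prove the smooth
four-dimensional Poincar\'e conjecture, and any exotic $4$-sphere refutes that
statement. Exotic $4$-spheres have recently been proposed; see
\citet[\S2]{Gasanov} and arXiv:2612.09805. We have not verified those proposals
and do not use them. We also leave undecided whether $\Hyp$ is dense in
$\Xp(Q)$.

\begin{rem}
Some nonhyperbolic fields do lie in the Whitney closure of $\Good$. Suppose
that $f\in\Xf(\R^n)$ has a proper, strict $\Cont^\infty$ Lyapunov function $V$
whose Hessian $H$ at $x_f$ is positive definite. Let $\varphi\geq0$ be a
compactly supported cutoff equal to $1$ near $x_f$. For $\varepsilon>0$, $V$ is
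also a strict Lyapunov function for $g=f-\varepsilon\varphi\nabla V$. With
$A=\D_{x_f}f$, the inequality $dV(f)\leq0$ gives $HA+A^\top H\preceq0$. So
$A_\varepsilon\coloneqq\D_{x_f}g=A-\varepsilon H$ satisfies
$HA_\varepsilon+A_\varepsilon^\top H\preceq-2\varepsilon H^2\prec0$. Hence
$g\in\Hyp$, and Theorem~\ref{th:main} applies to $g$. Now let
$\varepsilon\to0$.
\end{rem}

\appendix

\section{Some background on return maps}\label{app:return}

The following facts are standard; see \citet[Ch.~13, 16]{HS} and
\citet[Ch.~3]{PdM}. On compact sets of times and initial points, a flow and its
first derivatives depend continuously on the vector field in the $\Cont^1$
compact-open topology. This covers $P_g=\Phi_g^1$.

In the periodic case, with $S$ as in \S\ref{sec:main}, the finite-dimensional
implicit function theorem gives a unique time $t_g(y)$ near $\tau_f$ with
\[
 P_g(y)=\Phi_g^{t_g(y)}(y)\in S,
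\]
for $y$ near $0$ and $g$ near $f$. Both $t_g$ and $P_g$ depend
$\Cont^1$-continuously on $g$. This is the first return, because outside a flow
box at $x_f$ the orbit $\Gamma_f$ stays away from the closure of $S$. In
particular, if $P_g(y)=y$, then $t_g(y)$ is the minimal period of $y$.
Differentiating the displayed formula shows that $\D_yP_g$ agrees on $\T_yS$
with the derivative of the time-$t_g(y)$ map modulo $\R g(y)$. It is therefore
conjugate to the map induced on $\T_yQ/\R g(y)$.

Finally, suppose that an equilibrium or periodic orbit of $g$ passes through an
asymptotically stable fixed point of $P_g$. Since return times are bounded, the
orbit is asymptotically stable for the flow, and its basin contains every point
whose $P_g$-iterates converge to that fixed point.

\end{document}
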